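\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{rem}{Remark}[section]

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\TC}{T_{\rm C}}
\newcommand{\TD}{T_{\rm D}}
\newcommand{\TR}{T_{\rm R}}

\title{\bf Short proofs for perfect samplers using\\ monotone birth-and-death processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masuyama (2017) associated an explicit birth-and-death process (BD-process) with every positive distribution on a finite set, and proved that the process is monotone and has that distribution as its stationary law. This paper gives a shorter proof. One inequality, read directly from the transition probabilities, shows that the transition matrix is stochastic, that it is monotone, and that its update function preserves order. We then obtain both the mean and the tail of the coalescence time from one drift identity. This recovers Masuyama's running time bounds for Doubling CFTP and Read-once CFTP, with better constants in the tails. The proofs use no outside results on BD-processes or on perfect sampling.
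\end{abstract}

\section{Introduction}\label{sec-intro}

Coupling From The Past (CFTP), due to \citet{Prop96}, produces an exact sample from the stationary distribution of a Markov chain by running copies of the chain from all states until they merge. If the updates preserve an order with a least and a greatest state, then only two copies have to be followed. \citet{Wils00} gave a read-once version that never reuses a random number, and \citet{Hube08} studied the tails of the running times of such algorithms.

To use monotone CFTP, one needs a monotone chain with the prescribed stationary distribution. For log-concave distributions on a path, \citet[Section~5]{Fill13} identified a fastest-mixing monotone birth-and-death process (BD-process). \citet{Masu17} constructed a monotone BD-process for an arbitrary positive distribution, which reduces to theirs in the log-concave case. This is Theorem~2.1 of that paper, designated there as its fundamental result. The remainder of that paper bounds the coalescence time of the process and the running times of two samplers built on it.

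The purpose of this paper is to simplify the proof of that theorem and of the bounds that follow it. Let $\bbN=\{1,2,\dots\}$ and $\bbZ_n=\{0,1,\dots,n\}$, and write $\vee$ and $\wedge$ for maximum and minimum. Fix $N\in\bbN$ and a probability distribution $\pi$ on $\bbZ_N$ with all $\pi(i)>0$. For $i\in\bbZ_{N-1}$, put
\begin{equation}\label{defn-pq}
\gamma(i)=\frac{\pi(i)}{\pi(i+1)},\qquad
p_i=\frac{1}{1+[\gamma(i)\vee\gamma(i-1)]},\qquad
q_{i+1}=\gamma(i)\,p_i,
\end{equation}
where $\gamma(-1)=0$, and put $q_0=p_N=0$. Masuyama's matrix $\bm P=(P(i,j))_{i,j\in\bbZ_N}$ is the tridiagonal matrix with
\[
P(i,i-1)=q_i,\qquad P(i,i)=1-p_i-q_i,\qquad P(i,i+1)=p_i.
\]
A stochastic matrix is called {\it monotone} if $\sum_{j>k}P(i,j)$ is nondecreasing in $i$ for every $k$ \citep{Keil77}.

We first prove that $\bm P$ is an irreducible monotone stochastic matrix with stationary distribution $\pi$. The idea is to group the requirements by edges $\{i,i+1\}$. The condition that row $i+1$ be nonnegative and the condition that rows $i$ and $i+1$ be ordered then become the single inequality (\ref{key}) below.

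Next we bound the coalescence time by means of a function that grows by one per step, on average, along an extreme copy of the process. The ingredients here are classical. The function is the mean first passage time of a BD-process \citep{Heym04}, whose increments also appear in the solution of Poisson's equation \citep{Jian14,Daly22}. Passing from a bounded mean to an exponential moment is the idea of \citet{Khas59}, and we use it in the drift form familiar from \citet{Meyn92}. The process and the samplers are those of \citet{Masu17}; our contribution is the shorter route to the results.

Section~\ref{sec-BD} treats the BD-process and its coalescence time. Section~\ref{sec-samplers} treats the two samplers and ends by comparing our proofs with the earlier ones.

\section{The monotone BD-process of a target distribution}\label{sec-BD}

Section~\ref{subsec-main} proves the main theorem, and Section~\ref{subsec-coal} bounds the coalescence time.

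\subsection{Construction and monotonicity}\label{subsec-main}

Let $\{U_m;m\in\bbZ\}$ be independent uniform random variables on $(0,1)$. For $i\in\bbZ_N$ and $u\in(0,1)$, define the {\it update function}
\[
\phi(i,u)=
\begin{cases}
i-1, & u<q_i,\\
i, & q_i\le u\le 1-p_i,\\
i+1, & u>1-p_i.
\end{cases}
\]
The first sentence of the following theorem is Theorem~2.1 of \citet{Masu17}. The second gives Theorem~2.2 of that paper.

\begin{thm}\label{thm-main}
The matrix $\bm P$ is stochastic, irreducible and monotone, and its stationary distribution is $\pi$. Moreover, $\phi$ is well defined, $\phi(i,U_1)$ has distribution $P(i,\cdot)$, and $\phi(i,u)$ is nondecreasing in $i$.
\end{thm}

\begin{proof}
Let $i\in\bbZ_{N-1}$. By (\ref{defn-pq}) and $p_N=0$, neither $p_i$ nor $p_{i+1}$ exceeds $1/(1+\gamma(i))$. Hence
\begin{equation}\label{key}
q_{i+1}+p_j=\gamma(i)\,p_i+p_j\le\frac{\gamma(i)+1}{1+\gamma(i)}=1,
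\qquad j\in\{i,i+1\}.
\end{equation}
The case $j=i+1$, together with $q_0+p_0=p_0<1$, says that $\bm P$ is stochastic and that $\phi$ is well defined, with $\phi(\cdot,U_1)$ moving each state according to its row of $\bm P$. The case $j=i$ says that no $u$ moves $i$ up and $i+1$ down. Only such a swap could reverse the order of two neighbors, so $\phi(i,u)$ is nondecreasing in $i$, and therefore so is $\PP(\phi(i,U_1)>k)=\sum_{m>k}P(i,m)$. Finally, $\pi(i+1)q_{i+1}=\pi(i)p_i>0$, which is detailed balance and gives irreducibility.
\end{proof}

\begin{rem}
The proof explains the formula for $p_i$. Detailed balance forces $q_{i+1}=\gamma(i)p_i$. Each edge $\{i,i+1\}$ then imposes the cap $1/(1+\gamma(i))$ on the birth probabilities at both of its ends, and (\ref{defn-pq}) is the largest choice that respects all the caps.
\end{rem}

\subsection{Coalescence time of the copies}\label{subsec-coal}

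For $k\in\bbZ_N$, let $X_0^{(k)}=k$ and $X_n^{(k)}=\phi(X_{n-1}^{(k)},U_n)$ for $n\in\bbN$. By Theorem~\ref{thm-main}, these are Markov chains with transition matrix $\bm P$, and $X_n^{(0)}\le X_n^{(1)}\le\dots\le X_n^{(N)}$ for all $n$. They all agree from the {\it coalescence time}
\[
\TC=\inf\{n\in\bbN:X_n^{(0)}=X_n^{(N)}\}
\]
onward. For $i\in\bbZ_{N-1}$, let
\[
a_i=\frac{1}{\pi(i)p_i}\sum_{m=0}^{i}\pi(m),\qquad
a_i'=\frac{1}{\pi(i)p_i}\sum_{m=i+1}^{N}\pi(m),
\]
and define
\[
M=\Big(\sum_{i=0}^{N-1}a_i\Big)\wedge\Big(\sum_{i=0}^{N-1}a_i'\Big),\qquad
\theta=\Big(\max_{i\in\bbZ_{N-1}}a_i\Big)\wedge\Big(\max_{i\in\bbZ_{N-1}}a_i'\Big).
\]
Clearly $0<M\le\theta N$. The constant $\theta$ is that of \citet{Masu17}, and the first bound below is Theorem~2.3 of that paper.

\begin{thm}\label{thm-coal}
We have $\EE[\TC]\le M\le\theta N$, and $\PP(\TC>x)\le 2e^{-x/(2M)}$ for all real $x\ge0$.
\end{thm}

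\begin{proof}
Let $h(j)=\sum_{i=0}^{j-1}a_i$ and $g(j)=\sum_{i=j}^{N-1}a_i'$, and put $a_{-1}=a_N'=0$. Detailed balance gives
\begin{align*}
\EE[h(\phi(j,U_1))]-h(j)&=p_ja_j-q_ja_{j-1}
=\frac{\sum_{m\le j}\pi(m)-\sum_{m<j}\pi(m)}{\pi(j)}=1, && j<N,\\
\EE[g(\phi(j,U_1))]-g(j)&=q_ja_{j-1}'-p_ja_j'
=\frac{\sum_{m\ge j}\pi(m)-\sum_{m>j}\pi(m)}{\pi(j)}=1, && j>0.
\end{align*}
Set $H_n=h(X_{n\wedge\TC}^{(0)})$ if $M=h(N)$, and $H_n=g(X_{n\wedge\TC}^{(N)})$ otherwise. Then $H_0=0$ and $0\le H_n\le M$. Before coalescence we have $X_n^{(0)}<X_n^{(N)}$, so the lower copy is not at $N$ and the upper copy is not at $0$. Thus, with $\calF_n=\sigma(U_1,\dots,U_n)$,
\begin{equation}\label{drift}
\EE[H_{n+1}-H_n\mid\calF_n]=\mathbf{1}\{\TC>n\}.
\end{equation}
Taking expectations and summing over $n\ge0$ gives $\EE[\TC]=\lim_n\EE[H_n]\le M$.

On $\{\TC>n\}$, the identity (\ref{drift}) and $0<2M-H_n\le 2M$ also give
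\[
\EE[2M-H_{n+1}\mid\calF_n]=(2M-H_n)-1\le e^{-1/(2M)}(2M-H_n).
\]
Hence $e^{(n\wedge\TC)/(2M)}(2M-H_n)$ is a supermartingale starting at $2M$. Since $2M-H_n\ge M$, we get $\EE[e^{(n\wedge\TC)/(2M)}]\le2$. Let $n\to\infty$ and apply Markov's inequality.
\end{proof}

Estimating the terms of $M$ gives Theorem~2.4 of \citet{Masu17}.

\begin{coro}
Let $C>0$ and $p_*=\min_{i\in\bbZ_{N-1}}p_i$. In the following, $i$ ranges over $\bbZ_{N-1}$.
\begin{enumerate}
\item[(i)] If $\sum_{m\le i}\pi(m)\le C\pi(i)$ for all $i$, or $\sum_{m>i}\pi(m)\le C\pi(i)$ for all $i$, then $\EE[\TC]\le CN/p_*$.
\item[(ii)] If $\pi(m)\le C\pi(i)$ whenever $m\le i$, or $\pi(m)\le C\pi(i)$ whenever $m>i$, then $\EE[\TC]\le CN(N+1)/(2p_*)$.
\end{enumerate}
\end{coro}

\begin{proof}
In case (i), all the $a_i$ or all the $a_i'$ are at most $C/p_*$. In case (ii), $a_i\le C(i+1)/p_*$ for all $i$, or $a_i'\le C(N-i)/p_*$ for all $i$. Sum over $i$ and use $\EE[\TC]\le M$.
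\end{proof}

\section{Perfect samplers based on the monotone BD-process}\label{sec-samplers}

For integers $s<t$, let $\Phi_s^t=\phi(\cdot,U_t)\circ\dots\circ\phi(\cdot,U_{s+1})$. Call the block $(s,t]$ {\it coalescent} if $\Phi_s^t(0)=\Phi_s^t(N)$. By Theorem~\ref{thm-main}, this means that $\Phi_s^t$ is constant. Disjoint blocks are independent, and a block of length $n$ fails to be coalescent with probability $\PP(\TC>n)$. As in \citet{Masu17}, the running time of a sampler is the number of uniform random variables that it uses.

\begin{algo}[Doubling sampler]\label{algo-D}
Find the first $t$ in the sequence $2,4,8,\dots$ for which $(-t,-t/2]$ is coalescent, and output $\Phi_{-t}^0(0)$. The running time $\TD$ is this value of $t$.
\end{algo}

The next result contains Proposition~3.1 of \citet{Masu17}. The comparison with $4\TC$ is the usual doubling argument \citep{Prop96,Hube08}.

\begin{prop}\label{prop-D}
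We have $\EE[\TD]\le4\theta N$ and, for all $k\ge0$,
\[
\PP(\TD>k\theta N)\le2e^{-k/8}\le\exp\{1-k/(4e)\}.
\]
\end{prop}

\begin{proof}
By Theorem~\ref{thm-coal}, it suffices to show that $\PP(\TD>x)\le\PP(4\TC>x)$ for all $x\ge0$. For $x<2$ the right side equals one. For $x\ge2$, let $t$ be the largest power of two with $t\le x$. If $\TD>x$, then the block $(-t,-t/2]$ is not coalescent, and its length $t/2$ exceeds $x/4$.
\end{proof}

\begin{algo}[Read-once sampler with block size $B\in\bbN$]\label{algo-R}
Read the blocks $(0,B],(B,2B],\dots$ in order. At the first coalescent block, store the constant value of its map. Apply the map of each subsequent block to the stored value until a second coalescent block appears, and output the stored value without applying that block. The running time $\TR$ is the right endpoint of the second coalescent block.
\end{algo}

The next result contains Theorem~3.1 of \citet{Masu17}. Write $\beta(x)=\exp\{1-x/e\}$.

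\begin{thm}\label{thm-R}
Let $b\ge2$ be an integer and $B=b\lceil\theta\rceil N$. If $b^{-1}\wedge2e^{-b/2}\le\eta<1$, then
\begin{equation}\label{bound-R}
\EE[\TR]\le\frac{2B}{1-\eta},\qquad
\PP(\TR>kB)\le\eta^k+k(1-\eta)\eta^{k-1},\quad k\in\bbN.
\end{equation}
In particular, (\ref{bound-R}) holds with $\eta=\beta(b)$ when $b>e$. With this choice, the bound on $\EE[\TR]$ is minimized over the integers $b>e$ exactly at $b=6$.
\end{thm}

\begin{proof}
Since $B\ge bM$, Theorem~\ref{thm-coal} and Markov's inequality give
\[
\rho:=\PP(\TC>B)\le b^{-1}\wedge2e^{-b/2}\le\eta.
\]
Now $\TR/B$ is the time of the second success in independent trials with failure probability $\rho$. Raising the failure probability to $\eta$ can only delay that success. Its time then has mean $2/(1-\eta)$, and it exceeds $k$ exactly when the first $k$ trials contain at most one success. This proves (\ref{bound-R}). The choice $\eta=\beta(b)$ is allowed because $2e^{-b/2}\le\beta(b)<1$ for $b>e$.

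Finally, for $x>e$, the inequality $x/(1-\beta(x))\le8.7$ is equivalent to $x+8.7\beta(x)\le8.7$. Its solutions form an interval because $\beta$ is convex. As $\beta(5)>0.43$, $\beta(6)<0.3$ and $\beta(7)>0.2$, this interval contains $6$ but neither $5$ nor $7$. Hence it contains no other integer.
\end{proof}

\begin{rem}
Taking $b=2$ and $\eta=1/2$ gives $\EE[\TR]\le8\lceil\theta\rceil N$, whereas $b=6$ and $\eta=\beta(6)$ give about $17.1\lceil\theta\rceil N$. The factor $8$ also occurs in \citet[Section~5]{Wils00}, for a variant with random block lengths.
\end{rem}

\begin{rem}
Both outputs have distribution $\pi$. For completeness we recall why; the algorithms and their correctness go back to \citet{Prop96} and \citet{Wils00}.

Let $Z$ have distribution $\pi$ and be independent of $\{U_m\}$. Then $\Phi_{-t}^0(Z)$ has distribution $\pi$, and it equals the output of Algorithm~\ref{algo-D} on $\{\TD\le t\}$. Now let $t\to\infty$.

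For Algorithm~\ref{algo-R}, let $\nu$ be the distribution of the value of a coalescent block. Let $\bm K$ be the transition matrix of a block conditioned not to be coalescent (the identity if $\rho=0$). The equation $\pi=\pi\bm P^B$ reads $\pi=(1-\rho)\nu+\rho\,\pi\bm K$. Iterating it gives $\pi=\sum_{k\ge0}(1-\rho)\rho^k\nu\bm K^k$, which is the distribution of the output.
\end{rem}

We finish with a comparison with the proofs in \citet{Masu17}, the only earlier ones known to us for an arbitrary target distribution. The proof of the main theorem there is already elementary, and it starts from the same upper bounds on the $p_i$. It derives $p_i\le1-q_{i+1}$ and $p_i\le1-q_i$ by two separate chains of estimates, each of which rewrites $\gamma$ in terms of $\pi$ and invokes detailed balance. It then quotes a criterion for monotonicity, and the order preservation of $\phi$ receives a proof of its own. Here the two chains are replaced by the single addition (\ref{key}), and the monotonicity of $\bm P$ is read off from that of $\phi$.

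For the time bounds, the earlier argument decomposes first passage times and quotes three results: the formula for their means, the submultiplicativity of $\PP(\TC>x)$ from \citet{Prop96}, and Lemma~5.4 of \citet{Hube08}. The identity (\ref{drift}) and the proof of Proposition~\ref{prop-D} replace all three. They also improve the tail bound for $\PP(\TC>k\theta N)$ from $e^{1-k/e}$ to $2e^{-k/2}$.

\end{document}
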